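# Gradual Domain Adaptation without Margins: Minimax Rates via the Squared Path-Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradual domain adaptation typically either require separated classes or grow with the length of the path from the source to the target. That length does not shrink when more intermediate domains are observed. We determine the minimax error with no separation assumption when the data drift along a gradient flow, the continuous-time form of the assumption behind adaptation by optimal transport. With $T$ steps, $N$ unlabeled samples in total and intrinsic dimension $d$, the optimal mean squared error is $\Theta(N^{-2/\max\{d,4\}}+T^{-2})$, up to a logarithm when $d=4$. The first term depends only on the pooled sample size, so one sample per domain suffices. The second comes from the squared path-length of the drift. No density, Poincaré inequality or smoothness in time is needed. Our estimator repeatedly corrects predicted trajectories, and each correction is a convex program that halves their error until the noise level is reached.

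## 1 Introduction

Gradual domain adaptation is a learning problem over a sequence of domains $t=0,\dots,T$ (Kumar et al., 2020). An example is a random path $X=(X_0,\dots,X_T)$ in $\mathbb R^D$ with a label $Y$, and domain $t$ is the law of $(X_t,Y)$. The learner holds a predictor $h$ trained on the source $t=0$. It receives $n$ unlabeled draws from the law $\mu_t$ of each $X_t$. All $N=n(T+1)$ draws are independent, so no example is seen twice. The task is to produce a predictor $\hat h$ for the target $t=T$. We measure its quality by the *transfer error*

$$\mathbf{Err}_T\triangleq \mathbb E\big(\hat h(X_T)-h(X_0)\big)^2, \tag{1}$$

where the expectation is over the data and a fresh path. For a 1-Lipschitz loss, the target risk is at most $\varepsilon_0+\sqrt{\mathbf{Err}_T}$, where $\varepsilon_0$ is the source risk of $h$.

Kumar et al. (2020) analyze self-training when every domain is nearly separable with a margin. Wang et al. (2022) drop the margin and bound the target risk by $\varepsilon_0+\tilde O(T\Delta+T/\sqrt n+1/\sqrt{nT})$, where $\Delta$ is the average Wasserstein distance between consecutive domains. They ask how the number of intermediate domains affects the error, and whether there is a best choice. Their bound leaves open when the error can vanish without a margin: the path-length $T\Delta$ is at least the distance from source to target, and $T/\sqrt n$ grows with $T$.

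Some restriction on the drift is necessary, because rotating a rotation-invariant distribution moves its labels without changing the unlabeled data. Transport methods exclude this by matching consecutive domains with optimal transport maps (Courty et al., 2017; Ortiz-Jiménez et al., 2019). In continuous time, this means that the velocity field is a gradient. To our knowledge, the minimax error under this assumption was unknown.

Our approach takes its cue from online optimization. Chang and Shahrampour (2020) bound dynamic regret by path-lengths of order $p$, which sum the $p$-th powers of the individual movements. For $p>1$ these vanish when a fixed path is refined. Their optimistic Newton method acts on a prediction and then corrects it with true information, leaving a remainder that is a product of small quantities. We use both principles, with trajectories of examples in place of minimizers. For a drift made of $T$ steps of size $\delta=L/T$ (see Section 3.1), write

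$$C_{p,T}\triangleq T\delta^p,\qquad\text{so that}\qquad C_{1,T}=L,\quad C_{2,T}=L^2/T. \tag{2}$$

We make three contributions.

- We give a convex correction step that halves the error of *any* predicted trajectories, up to a noise term (Section 3.2).
- We iterate it to obtain $\mathbf{Err}_T=O(N^{-2/\max\{d,4\}}+C_{2,T}^2)$, with an extra logarithm when $d=4$. The bound holds for every $n\ge1$ and is independent of the ambient dimension (Section 3.3).
- We prove that both terms are necessary, even if the source distribution is known (Section 4).

The theorems are proved in the appendix.

## 2 Related Literature

**Table 1.** Bounds on the target risk. The last two rows take $d\ge5$.

| Reference | Setup | Bound |
|---|---|---|
| Kumar et al. (2020) | Margin, small $W_\infty$ steps | $e^{O(T)}(\varepsilon_0+\tilde O(n^{-1/2}))$ |
| Wang et al. (2022); He et al. (2024) | Small $W_p$ steps | $\varepsilon_0+\tilde O(T\Delta+T/\sqrt n)$ |
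| Flamary et al. (2019) | One affine transport step | $\varepsilon_0+O(n^{-1/2})$ |
| Manole et al. (2024), applied at each step | Bi-Lipschitz transport steps | $\varepsilon_0+\tilde O(Tn^{-1/d})$ |
| **This work** | Gradient flow | $\varepsilon_0+O((nT)^{-1/d}+C_{2,T})$ |

Table 1 collects the closest bounds. The first two rows allow drifts that are not gradients, so our assumptions are not comparable with theirs. Saberi et al. (2024) control error propagation by confining all domains to a favorable family of distributions, such as well-separated Gaussian mixtures. Chen et al. (2026) and Huang et al. (2026) construct the intermediate domains by learned flows and give generalization bounds. The bound of Chen et al. retains the cumulative transport cost.

The statistical theory of a *single* transport map is well developed (Hütter and Rigollet, 2021; Manole et al., 2024). Composing $T$ such estimators uses only $n$ samples for each map, and gives nothing when $n=1$. Estimating one map from source to target is also inadequate, because a composition of optimal maps need not be optimal.

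We borrow several tools. Our discrepancy is a linearized form of the semi-dual objective used by Hütter and Rigollet (2021). Paty et al. (2020) fit smooth potentials through interpolation constraints, as we do in Section 5. Lemma 8 follows the multiscale partition argument presented by Weed and Bach (2019). The outer iteration combines the classical Picard and Gauss–Newton schemes. That positive definite matrices can multiply to a rotation is also classical, and Abdelgalil and Georgiou (2024) study this effect in optimal transport. The squared path-length was introduced to dynamic regret by Zhang et al. (2017).

**Trajectory inference:** Recovering motion from unpaired snapshots is also central in single-cell biology (Schiebinger et al., 2019). Lavenant et al. (2024) prove consistency, without a rate, for gradient drift with Brownian noise. Neklyudov et al. (2023) give a variational objective for the velocity, and Yao et al. (2025) give rates for estimating the marginals. Theorem 2 gives a rate for the correspondence between the first and last snapshots when there is no diffusion.

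## 3 Main Results

We first fix the model. We then analyze one correction, and finally the complete algorithm.

### 3.1 Preliminaries

Let $|\cdot|$ be the Euclidean norm. Let $\mathcal F(\lambda)$ be the set of differentiable $f:\mathbb R^D\to\mathbb R$ such that $\nabla f$ is $\lambda$-Lipschitz and $|\nabla f(0)|\le\lambda$. Throughout, $L>0$ and $\delta=L/T$.

**Definition 1.** The domains have *dimension $d$ with constant $K$* if the support of each $\mu_t$ lies in the unit ball and contains, for every $\epsilon\in(0,1]$, an $\epsilon$-net of itself with at most $K\epsilon^{-d}$ points.

**Definition 2.** The path $X$ is a *gradient drift with defect $\omega$* if there are $\psi_1,\dots,\psi_T\in\mathcal F(\delta)$ such that, almost surely,

$$|X_t-X_{t-1}-\nabla\psi_t(X_t)|\le\omega/T,\qquad t=1,\dots,T. \tag{3}$$

When $\omega=0$ and $\delta<1$, each backward step is the gradient of a convex function, hence an optimal transport map.

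**Definition 3.** The path $X$ is a *gradient flow* if $X_t=x(t/T)$, where $x(\cdot)$ stays in the unit ball and solves $\dot x(s)=\nabla V_s(x(s))$ on $[0,1]$. The potentials $V_s\in\mathcal F(L)$ are deterministic, unknown, and only required to be measurable in $s$.

A gradient flow is a gradient drift with $\omega=C_{2,T}$. To see this, take $\psi_t=\int_{(t-1)/T}^{t/T}(V_s-V_s(0))\,ds$. The speed is at most $2L$, so the left side of (3) is at most $\int_0^{1/T}2L^2u\,du=\delta^2$.

### 3.2 Contraction Bound for One Correction

Fix $\lambda_0=120^{-2}$ and $k=2^{41}$, and assume $\delta\le\lambda_0/2$. We have not optimized these constants.

**Stages and windows.** A *window* $I$ is a set of consecutive times, and we put $\lambda_I=\delta|I|$. Divide the $T$ steps into the fewest consecutive groups of nearly equal size such that the window $I_0$ spanned by each group has $\lambda_{I_0}\le\lambda_0$. These windows are the *stages*, and adjacent stages share one time. There are $J\le1+3L/\lambda_0$ stages, each with at least $N/J$ samples. They are processed separately.

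Within a stage, build a tree with root $I_0$. Split every window $I$ with $|I|>1$ into $\min\{k,|I|\}$ consecutive children of nearly equal size. Put $\tau_I=|I|/|I_0|$, so that $\lambda_I\le\lambda_0\tau_I$. Every child $A$ of $I$ has $\tau_A\ge\tau_I/(2k)$. It is either a singleton or has $\tau_A\le2\tau_I/k$.

Let $Z^i$ be the $i$-th sample and $t_i$ its time. We write $\langle\cdot\rangle_A$ for the average over samples with $t_i\in A$, and $\|u\|_A=\langle|u^i|^2\rangle_A^{1/2}$.

**The correction.** A *prediction* is any array $P^i_t\in\mathbb R^D$ indexed by the samples and times of the stage. Given potentials $\chi_t\in\mathcal F(\delta)$, define corrected trajectories $U=U(\chi)$ by

$$U^i_{t_i}=Z^i,\qquad U^i_t-U^i_{t-1}=\nabla\chi_t(P^i_t). \tag{4}$$

The gradient is evaluated at the prediction, so $U$ is affine in $\chi$.

If the trajectories are right, samples from two windows should look alike once they are moved to a common time. Let $A$ and $B$ be children of $I$, with $A$ earlier than $B$, and let $a=\min A$. For a test function $f$, put $w^i=\nabla f(P^i_a)$ and $\tilde f^i=f(P^i_a)+w^i\cdot(U^i_a-P^i_a)$. Define

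$$\mathrm{Gap}_{A,B}(\chi)=\sup_{f\in\mathcal F(12\lambda_I)}\Big\{\langle\tilde f\rangle_A-\langle\tilde f\rangle_B-\tfrac14\|w\|_A^2-\tfrac14\|w\|_B^2\Big\}, \tag{5}$$

$$\Phi(\chi)=\max_{I,A,B}\ \tau_I^{-1/4}\,\mathrm{Gap}_{A,B}(\chi). \tag{6}$$

A correction minimizes the convex function $\Phi$.

**Error and noise.** For the analysis, write $Z^i=X^i_{t_i}$, where the $X^i$ are independent copies of the whole path. We measure arrays by

$$\|u\|_\star=\max_I\ \tau_I^{-1/8}\max_{A\text{ child of }I}\ \max_{t\in I}\|u_t\|_A .$$

For two distributions, let

$$\Xi(\mu',\mu)=\max\Big\{W_2^2(\mu',\mu),\ \sup_{f\in\mathcal F(1)}\Big|\int f\,d(\mu'-\mu)\Big|\Big\}.$$

Let $\hat\mu_{A,a}$ be the empirical law of $\{X^i_a:t_i\in A\}$, which is an i.i.d. sample from $\mu_a$. Let $\xi_I$ be the maximum of $\Xi(\hat\mu_{A,a},\mu_a)$ over all children $A$ of $I$ and all first times $a$ of children of $I$. The noise level of the stage is

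$$\nu=\omega+N^{-1/2}+\max_I\tau_I^{3/8}\sqrt{\xi_I}. \tag{7}$$

**Theorem 1.** *Assume the following.*

1. *The path lies in the unit ball and is a gradient drift with $\omega\le1$ and $\delta\le\lambda_0/2$.*
2. *The potentials $\chi_t\in\mathcal F(\delta)$ minimize $\Phi$ to within $1/N$.*

*Then, almost surely, for every prediction $P$,*

$$\|U(\chi)-X\|_\star\le\tfrac12\|P-X\|_\star+53\,\nu .$$

The prediction may depend on the data, so the same samples can be reused in every correction. It also need not be close to the truth.

The difficulty is that a comparison of distributions detects only the gradient part of a displacement. Lemma 7 shows that the accumulated difference between two gradient drifts is itself a smooth gradient, up to a remainder of order $\lambda_I$ *times that difference*. The undetectable part is therefore a small fraction of the error and can be absorbed.

### 3.3 Error Bound for Multiscale Predict–Correct Transport (MPCT)

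Algorithm 1 starts from the prediction that nothing moves. It uses $L$, but needs no knowledge of $d$, $K$ or $\omega$.

> **Algorithm 1: Multiscale Predict–Correct Transport (MPCT)**
>
> **Require:** samples $(Z^i,t_i)$, step bound $\delta$, source predictor $h$.
>
> 1. In each stage, set $P^i_t=Z^i$ and repeat the following $\lceil\log_2N\rceil$ times:
>    - Find $\chi$ that minimizes (6) to within $1/N$.
>    - Unless this is the last repetition, replace $P$ by $U(\chi)$.
> 2. Given a target point $x$, set $\hat x_T=x$. For $t=T,\dots,1$:
>    - In the stage containing step $t$, find the point $P^j_t$ nearest to $\hat x_t$.
>    - Set $\hat x_{t-1}=\hat x_t-\nabla\chi_t(P^j_t)$.
> 3. Output $\hat h(x)=h(\hat x_0)$.

Let $r_d(N)=N^{-2/\max\{d,4\}}$ for $d\ne4$, and let $r_4(N)=N^{-1/2}\log(2N)$.

**Theorem 2.** *Assume the following.*

1. *The domains have dimension $d$ with constant $K$.*
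2. *The path is a gradient drift with $\omega\le1$ and $\delta\le\lambda_0/2$.*
3. *The predictor $h:\mathbb R^D\to\mathbb R$ is 1-Lipschitz.*

*Then, for every $n\ge1$, MPCT applied to $x=X_T$ satisfies*

$$\mathbf{Err}_T\le\mathbb E|\hat x_0-X_0|^2\le C\big(r_d(N)+\omega^2\big),$$

*where $C$ depends only on $L$, $K$ and $d$.*

**Corollary 3.** *For gradient flows of dimension $d$ and 1-Lipschitz $h$, the error $\mathbf{Err}_T=O(r_d(N)+C_{2,T}^2)$ is achievable for all $n,T\ge1$.*

*Proof.* Apply Theorem 2 with $\omega=C_{2,T}$. If its second condition fails, then $T$ is bounded in terms of $L$. In that case the constant predictor $h(0)$, whose error is at most 1, suffices. ∎

**Corollary 4.** *For labels in $\{\pm1\}$ and every $u>0$,*

$$\Pr(\operatorname{sign}\hat h(X_T)\ne Y)\le\Pr(\operatorname{sign}h(X_0)\ne Y)+\Pr(|h(X_0)|\le u)+\mathbf{Err}_T/u^2 .$$

*Proof.* If the two signs differ and $|h(X_0)|>u$, then $|\hat h(X_T)-h(X_0)|\ge u$. Apply Markov's inequality. ∎

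Thus, if the source puts no mass on the decision boundary, no accuracy is lost in the limit $T\to\infty$. This holds with overlapping classes and with $n=1$.

## 4 Lower Bound for Gradient Flows

**Theorem 5.** *Let $d\ge1$ be an integer, $D\ge\max\{d,2\}$ and $K\ge3^d$, and let $h$ be the first coordinate. For all $n,T\ge1$ and every learner, even one that knows $\mu_0$, there is a gradient flow of dimension $d$ with constant $K$ such that*

$$\mathbf{Err}_T\ge c\big(N^{-2/\max\{d,4\}}+C_{2,T}^2\big),$$

*where $c>0$ depends only on $L$ and $d$.*

Corollary 3 is therefore tight up to a constant for $d\ne4$, and up to $\log N$ for $d=4$. This answers the question of Wang et al. (2022) for gradient flows. With a fixed budget $N$, more domains help until $T$ is of order $N^{1/\max\{d,4\}}$. Spreading the samples further does not worsen the rate.

### 4.1 Comparison of $C_{1,T}$ and $C_{2,T}$

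Two examples show what the gradient assumption provides. In both, $\mu_0$ is uniform on the circle of radius $1/2$ about the origin in the plane, and $L\le1$.

Suppose each step rotates the circle by $+\theta$ in one instance and by $-\theta$ in another. The data have the same law in both instances. At a target point $x$, the two values of $h(X_0)$ differ by $2|x_2\sin(T\theta)|$. Hence every learner, on one of the two instances, has

$$\mathbf{Err}_T\ge\tfrac18\sin^2(T\theta). \tag{8}$$

If arbitrary Lipschitz velocity fields are allowed, we can take $\theta=\delta$. Then $\sqrt{\mathbf{Err}_T}$ is at least of order $C_{1,T}$, however many samples and domains are available.

A gradient flow can also rotate the circle, by stretching it along three successive axes between two observations. The proof of Theorem 5 shows that this gives an angle of order $\delta^2$ per step, and so of order $C_{2,T}$ in total. By Corollary 3, no gradient flow can hide a displacement of larger order.

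## 5 Discussion of Computation

The objective (6) depends on each potential and test function only through its values and gradients at finitely many points. By a theorem of Wells (1973), triples $(x_i,f_i,v_i)$ are the points, values and gradients of a function with $\lambda$-Lipschitz gradient if and only if, for all $i,j$,

$$f_i-f_j-\tfrac12(v_i+v_j)\cdot(x_i-x_j)+\tfrac1{4\lambda}|v_i-v_j|^2\le\tfrac\lambda4|x_i-x_j|^2 .$$

These constraints are convex in the values and gradients. The condition $|\nabla f(0)|\le\lambda$ is imposed by adding the origin to the points.

Each correction is thus a convex program with polynomially many variables and constraints in $N$ and $D$. Its objective is evaluated by solving polynomially many concave maximization problems of the same kind. MPCT makes $J\lceil\log_2N\rceil$ corrections, each to accuracy $1/N$. Predicting at a new point takes $T$ nearest-neighbor searches.

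## 6 Concluding Remarks

We determined the minimax error of gradual domain adaptation along gradient flows, with no assumption on how the classes are arranged. The sampling error depends on the pooled sample size. The error from observing only finitely many domains is governed by the squared path-length.

A logarithmic gap remains at $d=4$. Our constant is exponential in $L$, and the numerical constants are far too large for practice. The optimal rates for smoother potentials and for paths with diffusion are left open.

## 7 Appendix

Call a path *admissible* if it lies in the unit ball and satisfies (3). Given potentials $\chi_t\in\mathcal F(\delta)$, put $g_t=\chi_t-\psi_t\in\mathcal F(2\delta)$. For $a\le b$ define

$$G_{a,b}(X)=\sum_{t=a+1}^b\nabla g_t(X_t),\qquad G_{b,a}=-G_{a,b}.$$

Let $\Gamma(a,b)=(\mathbb E|G_{a,b}(X)|^2)^{1/2}$, where $X$ is a fresh path and $\chi$ is held fixed. Since $G_{a,c}=G_{a,b}+G_{b,c}$, the function $\Gamma$ satisfies the triangle inequality.

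Theorem 1 rests on two lemmas. The first carries a gradient field through one step of the drift with a small *relative* error.

**Lemma 6.** *Let $\nabla f$ be $\beta$-Lipschitz with $\beta>0$, and let $\nabla\psi$ be $\delta$-Lipschitz with $\delta\le1/6$. There is a function $f^+$ with $(1+8\delta)\beta$-Lipschitz gradient such that, for all $x$,*

$$|\nabla f^+(x+\nabla\psi(x))-\nabla f(x)|\le2\delta|\nabla f(x)|.$$

*Proof.* The statement is invariant under scaling $f$ and $f^+$ together, so take $\beta=1/2$. Let $q(x)=|x|^2/2$. Say that $\varphi$ has curvature in $[l,u]$ if $\varphi-lq$ and $uq-\varphi$ are convex. For $l>0$, the convex conjugate $\varphi^*$ then has curvature in $[1/u,1/l]$, and $\nabla\varphi^*=(\nabla\varphi)^{-1}$. Define

$$\varphi_1=\big((q+f)^*+\psi\big)^*,\qquad\varphi_0=(q+\psi)^*,\qquad f^+=\varphi_1-\varphi_0 .$$

The curvature of $\varphi_1$ lies in $[\frac1{2+\delta},\frac1{2/3-\delta}]\subseteq[\frac12-\frac\delta4,\frac32+3\delta]$. That of $\varphi_0$ lies in $[\frac1{1+\delta},\frac1{1-\delta}]\subseteq[1-\delta,1+2\delta]$. So $f^+$ has curvature in $[-\frac12-4\delta,\frac12+4\delta]$, which gives the Lipschitz bound.

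Fix $x$ and let $v=\nabla f(x)$. Put $x'=x+\nabla\psi(x)$ and $x''=x+\nabla\psi(x+v)$. Then $\nabla\varphi_0(x')=x$. Also $\nabla(q+f)^*(x+v)=x$, so $\nabla\varphi_1(x'')=x+v$. Consequently

$$\nabla f^+(x')-v=\nabla\varphi_1(x')-\nabla\varphi_1(x'').$$

The claim follows because $\nabla\varphi_1$ is 2-Lipschitz and $|x'-x''|\le\delta|v|$. ∎

**Lemma 7.** *Under the first assumption of Theorem 1, let $a<b$ belong to a window $I$ of the tree. There is $f\in\mathcal F(12\lambda_I)$ such that every admissible path satisfies*

$$|\nabla f(X_a)-G_{a,b}(X)|\le3\delta\sum_{t=a}^{b-1}|G_{t,b}(X)|+4\lambda_I\omega. \tag{9}$$

*Proof.* Write $\lambda=\lambda_I\le\lambda_0$. Set $f_b=0$ and $f_{t-1}=(f_t+g_t)^+$, using Lemma 6 with $\psi=-\psi_t$. The gradient $\nabla f_t$ is $\beta_t$-Lipschitz, where $\beta_b=0$ and $\beta_{t-1}=(1+8\delta)(\beta_t+2\delta)$. Hence $\beta_t\le2\lambda e^{8\lambda}\le3\lambda$.

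Let $y_t=\nabla f_t(X_t)-G_{t,b}$, so that $\nabla(f_t+g_t)(X_t)=y_t+G_{t-1,b}$. By (3), $X_{t-1}$ is within $\omega/T$ of $X_t-\nabla\psi_t(X_t)$. Lemma 6 therefore gives

$$|y_{t-1}|\le(1+2\delta)|y_t|+2\delta|G_{t-1,b}|+3\lambda\omega/T .$$

Since $y_b=0$ and $e^{2\lambda}\le4/3$, this proves (9) for $f=f_a$.

On the unit ball $|\nabla g_t|\le4\delta$, so $|G_{t,b}|\le4\lambda$. Applying (9) to any admissible path yields $|\nabla f(X_a)|\le4\lambda+12\lambda^2+4\lambda\le9\lambda$. Thus $|\nabla f(0)|\le12\lambda$. ∎

**Proof of Theorem 1.** Fix the sample paths, which are almost surely admissible. The rest of the argument is deterministic. Put

$$p=P-X,\qquad s=\nu+\sqrt{\lambda_0}\,\|p\|_\star,\qquad s_I=\tau_I^{1/8}s.$$

For any feasible $\chi$, let $e=U(\chi)-X$ and $H^i_t=G_{t_i,t}(X^i)$.

*Step 1: estimates valid for every feasible $\chi$.* Let $A$ be a child of $I$, and let $t,u,v\in I$. The definitions and $\lambda_I\le\lambda_0\tau_I$ give

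$$\lambda_I\xi_I\le s_I^2,\qquad\lambda_I\|p_t\|_A^2\le s_I^2. \tag{10}$$

Couple a uniformly chosen sample path $X'$ from $A$ with a fresh path $X$, so that their positions at time $\min I$ are optimally coupled in $W_2$. By (3),

$$(1-\delta)|X_t-X_t'|\le|X_{t-1}-X'_{t-1}|+2\omega/T.$$

Since $(1-\delta)^{-|I|}\le2$, we obtain

$$\Big(\mathbb E\max_{t\in I}|X_t-X_t'|^2\Big)^{1/2}\le2\sqrt{\xi_I}+4\omega. \tag{11}$$

Moreover, $|G_{u,v}(X)-G_{u,v}(X')|\le2\lambda_I\max_{t\in I}|X_t-X_t'|$. Hence

$$\big|\,\|G_{u,v}\|_A-\Gamma(u,v)\big|\le8\lambda_0\tau_I(\sqrt{\xi_I}+\omega)\le s_I. \tag{12}$$

Next, $e^i_{t_i}=0$. By (3) and (4), the increment $e^i_t-e^i_{t-1}$ differs from $\nabla g_t(X^i_t)$ by at most $\delta|p^i_t|+\omega/T$. Summing, and using $(|I|-1)/T\le\tau_I$, gives

$$\|e_t-H_t\|_A\le\delta\sum_{u\in I}\|p_u\|_A+\omega\tau_I\le s_I. \tag{13}$$

Finally, take $A,B,a,f,w$ as in (5). Smoothness of $f$ gives

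$$|\tilde f^i-f(X^i_a)-w^i\cdot e^i_a|\le6\lambda_I|p^i_a|^2.$$

Also $|\langle f(X_a)\rangle_A-\langle f(X_a)\rangle_B|\le24\lambda_I\xi_I$. Together with (10), these imply

$$\Big|\langle\tilde f\rangle_A-\langle\tilde f\rangle_B-\langle w\cdot e_a\rangle_A+\langle w\cdot e_a\rangle_B\Big|\le36s_I^2. \tag{14}$$

*Step 2: the minimum of $\Phi$ is small.* For $\chi=\psi$ we have $H=0$. Combining (13), (14) and the inequality $|w||e|-|w|^2/4\le|e|^2$ gives $\Phi(\psi)\le38s^2$.

From now on, $\chi$ is the approximate minimizer. Since $1/N\le s^2$, it satisfies

$$\mathrm{Gap}_{A,B}(\chi)\le39s_I^2\qquad\text{for all }I,A,B. \tag{15}$$

*Step 3: from children to their parent.* Define

$$\Gamma_I=\max_{u,v\in I}\Gamma(u,v),\qquad M_I=\max\Big\{\Gamma_I,\ \max_{A\text{ child of }I}\max_{t\in I}\|H_t\|_A\Big\},$$

with $M_I=0$ for singletons. An average over $I$ is a convex combination of averages over its children, so $\|H_t\|_I\le M_I$ for $t\in I$.

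Fix a window $I$ with $|I|>1$. Let $\bar M$ be the maximum of $M_A$ over its children, and set

$$\kappa=\bar M+2s_I+3\lambda_0\Gamma_I .$$

Take children $A$ before $B$, with first times $a$ and $b$. Let $f$ be the function from Lemma 7, and let $w^i=\nabla f(P^i_a)$. For $E\in\{A,B\}$, inequalities (9), (10) and (12) give

$$\|w-G_{a,b}\|_E\le12\lambda_I\|p_a\|_E+3\lambda_I(\Gamma_I+s_I)+4\lambda_I\omega\le s_I+3\lambda_0\Gamma_I .$$

For the samples in $B$, write $H_a=H_b-G_{a,b}$. Using (12) and (13), we conclude that

$$\big|\,\|w\|_E-\Gamma(a,b)\big|\le\kappa,\qquad\|e_a\|_A\le\kappa,\qquad\|e_a+w\|_B\le\kappa .$$

Let $x=\|w\|_B$, so that $\|w\|_A\le x+2\kappa$. Insert $f$ into (5) and apply (14):

$$\begin{aligned}\mathrm{Gap}_{A,B}(\chi)+36s_I^2&\ge(x^2-\kappa x)-\kappa(x+2\kappa)-\tfrac14x^2-\tfrac14(x+2\kappa)^2\\&=\tfrac12x^2-3\kappa x-3\kappa^2 .\end{aligned}$$

By (15) and $s_I\le\kappa/2$, this gives $x^2-6\kappa x\le44\kappa^2$. Hence $x\le11\kappa$ and $\Gamma(a,b)\le12\kappa$.

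Every time in $I$ is within $\Gamma$-distance $\bar M$ of the first time of its child. Therefore

$$\Gamma_I\le2\bar M+12\kappa=14\bar M+24s_I+36\lambda_0\Gamma_I.$$

Since $36\lambda_0=1/400$, we get $\Gamma_I\le15\bar M+25s_I$.

Now let $A$ be any child, with first time $a$, and let $t\in I$. The identity $H_t=H_a+G_{a,t}$ and (12) give $\|H_t\|_A\le\bar M+\Gamma_I+s_I$. Thus

$$M_I\le16\bar M+26s_I. \tag{16}$$

The factor 16 does not depend on the number of children.

*Step 4: induction.* We claim that $M_I\le52s_I$ for every window. This is clear for singletons. A child $A$ that is not a singleton has $s_A\le(2/k)^{1/8}s_I=s_I/32$. If the claim holds for the children of $I$, then $16\bar M\le26s_I$, and (16) gives the claim for $I$.

By (13), it follows that $\|e\|_\star\le53s\le53\nu+\frac12\|p\|_\star$. We also record the claim at the root:

$$\Gamma_{I_0}\le52\big(\nu+\|p\|_\star/120\big). \tag{17}$$

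∎

The next lemma bounds the noise.

**Lemma 8.** *If the domains have dimension $d$ with constant $K$, then a stage with $N_0$ samples satisfies*

$$\mathbb E\max_I\tau_I^{3/4}\xi_I\le C_{K,d}\,r_d(N_0).$$

*Proof.* Let $\hat\mu$ be the empirical law of $m$ independent draws from one marginal $\mu$. We first show that

$$\mathbb E\,\Xi(\hat\mu,\mu)\le C_{K,d}\,r_d(m). \tag{18}$$

Put $j^*=\lceil\log_2(m)/\max\{d,4\}\rceil$. For $1\le j\le j^*$, take a $2^{-j}$-net of the support as in Definition 1. Use $\{0\}$ at level 0. Send each point $x$ to a nearest point $\pi_{j^*}x$ of the finest net. Then send each net point to a nearest point of the next coarser net. This defines $\pi_jx$ at all levels, with

$$|\pi_jx-\pi_{j-1}x|\le2^{1-j},\qquad|x-\pi_jx|\le2^{1-j}.$$

The fibers of $\pi_j$ form nested partitions $\mathcal Q_j$. For any fixed scalar or vector function $\phi$ with $|\phi|\le1$, a variance bound and Cauchy–Schwarz give

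$$\mathbb E\sum_{Q\in\mathcal Q_j}\Big|\int_Q\phi\,d(\hat\mu-\mu)\Big|\le\sum_{Q\in\mathcal Q_j}\sqrt{\mu(Q)/m}\le\sqrt{K2^{jd}/m}. \tag{19}$$

For $f\in\mathcal F(1)$, let $f_j(x)=f(\pi_jx)+\nabla f(\pi_jx)\cdot(x-\pi_jx)$. Then $|f-f_{j^*}|\le2\cdot4^{-j^*}$, and $f_0$ is affine with slope at most 1. On a cell $Q\in\mathcal Q_j$,

$$f_j-f_{j-1}=\alpha_Q+v_Q\cdot(x-\pi_jx),\qquad|\alpha_Q|\le2\cdot4^{-j},\quad|v_Q|\le2^{1-j}.$$

Apply (19) with $\phi=1$ and with $\phi=2^{j-1}(x-\pi_jx)$, neither of which depends on $f$. The expected supremum in $\Xi$ is then at most a universal constant times

$$4^{-j^*}+\sum_{j=0}^{j^*}4^{-j}\sqrt{K2^{jd}/m}. \tag{20}$$

For $W_2^2$, match as much mass as possible within the finest cells, then within their parents, and so on. The mass left after level $j$ is $\frac12\sum_{Q\in\mathcal Q_j}|\hat\mu(Q)-\mu(Q)|$. Mass matched at level $j$ moves at most $2^{2-j}$. So (20) also bounds $\mathbb EW_2^2$ up to a constant. Summing the series in (20) proves (18).

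Changing one draw changes $\Xi$ by at most $4/m$. By the bounded differences inequality, $\Xi-\mathbb E\Xi$ is sub-Gaussian with variance proxy $4/m$.

Group the windows with $|I|>1$ according to $\tau_I\in(2^{-l-1},2^{-l}]$, for $l\ge0$. Windows in one group are disjoint, so the group involves at most $2^{l+1}k^2$ empirical laws. Each is based on between $2^{-l}N_0/(4k)$ and $N_0$ draws. By (18) and the sub-Gaussian maximal inequality, the expected maximum of $\xi_I$ over the group is at most

$$C_{K,d}\,2^{l/2}\sqrt{l+1}\;r_d(N_0).$$

Multiply by $2^{-3l/4}$ and sum over $l$. ∎

**Proof of Theorem 2.** Consider one stage. Whenever $t_i,t\in I$, the initial prediction satisfies $|P^i_t-X^i_t|\le(2\lambda_0+\omega)\tau_I$. Hence $\|P-X\|_\star\le2$ at the start. By Theorem 1, the prediction used in the last repetition has

$$\|P-X\|_\star\le106\nu+4/N\le110\nu .$$

Then (17) gives $\Gamma_{I_0}\le104\nu$.

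Let $X$ be a fresh path, and let $\|\cdot\|_2$ denote the $L^2$ norm over $X$ with the data fixed. Put $\rho_t=\min_i|X_t-P^i_t|$. The coupling in (11), applied to any child of the root, gives

$$\|\rho_t\|_2\le2\sqrt{\xi_{I_0}}+4\omega+110\nu\le114\nu .$$

Let $\bar\nu$ be the sum of the noise levels of all stages. The triangle inequality gives $\Gamma(t,T)\le104\bar\nu$ for every $t$.

Run the second part of MPCT from $\hat x_T=X_T$, and put $z_t=\hat x_t-X_t$. The selected neighbor satisfies $|P^j_t-X_t|\le\rho_t+2|z_t|$. By (3),

$$|z_{t-1}-z_t+\nabla g_t(X_t)|\le\delta(\rho_t+2|z_t|)+\omega/T .$$

Summing from $z_T=0$ yields

$$\begin{aligned}\|z_t\|_2&\le\Gamma(t,T)+\omega+114L\bar\nu+2\delta\sum_{u>t}\|z_u\|_2\\&\le(105+114L)\bar\nu+2\delta\sum_{u>t}\|z_u\|_2 .\end{aligned}$$

The discrete Grönwall inequality gives $\|z_0\|_2\le e^{2L}(105+114L)\bar\nu$.

There are $J\le1+3L/\lambda_0$ stages, each with between $N/J$ and $N$ samples. Lemma 8 and (7) therefore give $\mathbb E\bar\nu^2\le C(r_d(N)+\omega^2)$. Finally, $|\hat h(X_T)-h(X_0)|\le|z_0|$. ∎

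**Proof of Theorem 5.** The class of flows grows with $L$, so assume $L\le1$. We prove three separate lower bounds, of orders $N^{-2/d}$, $N^{-1/2}$ and $C_{2,T}^2$. Their maximum gives the theorem. In each construction, the domains lie in a unit ball of dimension at most $d$ or on a circle of radius $1/2$. They therefore have $\epsilon$-nets of size at most $(3/\epsilon)^d$. Let $\mathbf e_1$ be the first basis vector.

*The term $N^{-2/d}$.* Let $\mu_0$ be uniform on $[0,d^{-1/2}]^d$, placed in the first $d$ coordinates. Divide the cube into $\lceil(2N)^{1/d}\rceil^d$ equal cells $Q$, with centers $x_Q$ and side $\eta\asymp N^{-1/d}$.

Fix a smooth $\phi:\mathbb R^d\to\mathbb R$ that is supported in the open ball of radius $1/2$ and equals $x_1$ on the ball of radius $1/4$. For independent uniform signs $\sigma_Q$, use the time-independent potential

$$V(x)=c_0\eta^2\sum_Q\sigma_Q\,\phi\big((x-x_Q)/\eta\big),$$

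which ignores the remaining coordinates. For a small enough $c_0\le1/8$ depending on $L$ and $d$, we have $V\in\mathcal F(L)$.

The flow preserves every cell, and $\sigma_Q$ affects it only inside $Q$. With probability at least $1/2$, no sample falls in $Q$. On that event $\sigma_Q$ remains uniform given the data.

Let $B_Q$ be the ball of radius $\eta/8$ about $x_Q$. If $X_T\in B_Q$, then $X_0=X_T-\sigma_Qc_0\eta\,\mathbf e_1$. In particular, $\mu_T$ agrees with $\mu_0$ on $B_Q$. The error averaged over the signs is therefore at least

$$\tfrac12c_0^2\eta^2\sum_Q\mu_0(B_Q)\ge cN^{-2/d}.$$

*The term $N^{-1/2}$.* Put $c_0=L/2$. For $\sigma=\pm1$, the field $\sigma c_0\max\{1-x_1^2,0\}\,\mathbf e_1$ is the gradient of a function in $\mathcal F(L)$. With $\zeta\sim\mathcal N(0,N)$, it generates the path

$$X_t=\tanh(\zeta+\sigma c_0t/T)\,\mathbf e_1 .$$

The Kullback–Leibler divergence between the two laws of the data is at most $N(2c_0)^2/(2N)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

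Write $X_T=\tanh(u)\,\mathbf e_1$. On $u\in[-1,1]$, both target laws have density at least a constant times $N^{-1/2}$. On that interval the two correct outputs $\tanh(u\mp c_0)$ differ by at least a constant depending on $L$. So the two errors of any fixed predictor sum to at least $cN^{-1/2}$. Integrating against the common part of the two data laws, which has mass at least $1/2$, gives the bound.

*The term $C_{2,T}^2$.* Work in the first two coordinates, with $\mu_0$ as in Section 4.1. Let $\epsilon=\delta/6$ and

$$S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad F=e^{\epsilon S_2}e^{\epsilon S_1}.$$

Take the polar decomposition $F=SR_\theta$, where $S$ is positive definite and $R_\theta$ is the rotation by $\theta$. The singular values of $F$ lie in $[e^{-2\epsilon},e^{2\epsilon}]$, so $\|\log S\|\le2\epsilon$. Direct multiplication gives

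$$\operatorname{tr}(S)\sin\theta=F_{21}-F_{12}=2\sinh^2\epsilon,\qquad\operatorname{tr}(S)\cos\theta=\operatorname{tr}F=2\cosh^2\epsilon .$$

Hence $\theta=\arctan(\tanh^2\epsilon)$, which is of order $\delta^2$, and $T\theta\le1/36$.

Split each interval between observations into three equal parts. On them, use the potentials $\frac12x^\top\Lambda x$ with $\Lambda=3T\epsilon S_1$, then $\Lambda=3T\epsilon S_2$, then $\Lambda=-3T\log S$. All three belong to $\mathcal F(L)$. Their combined effect is $S^{-1}F=R_\theta$, and trajectories stay within radius $e^{4\epsilon}/2<1$.

Reflecting the second coordinate gives a gradient flow with steps $R_{-\theta}$. Inequality (8) now yields

$$\mathbf{Err}_T\ge\tfrac18\sin^2(T\theta)\ge c\,C_{2,T}^2.$$

∎

## References

Abdelgalil, M. and Georgiou, T. T. (2024). Sub-Riemannian geometry, mixing, and the holonomy of optimal mass transport. arXiv preprint.

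Chang, T.-J. and Shahrampour, S. (2020). Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems. arXiv preprint.

Chen, Z., Zhuang, Z., Teng, Y., et al. (2026). Rethinking the flow-based gradual domain adaptation: A semi-dual optimal transport perspective. arXiv:2602.01179.

Courty, N., Flamary, R., Tuia, D., and Rakotomamonjy, A. (2017). Optimal transport for domain adaptation. *IEEE TPAMI*.

Flamary, R., Lounici, K., and Ferrari, A. (2019). Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. arXiv preprint.

He, Y., Wang, H., Li, B., and Zhao, H. (2024). Gradual domain adaptation: Theory and algorithms. *JMLR*. arXiv:2310.13852.

Huang, Y., Cao, Y., Wang, Z., et al. (2026). Learning domain trajectories with flow matching for gradual domain adaptation. arXiv:2610.30685.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Annals of Statistics*.

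Kumar, A., Ma, T., and Liang, P. (2020). Understanding self-training for gradual domain adaptation. *ICML*. arXiv:2002.11361.

Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*.

Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Annals of Statistics*.

Neklyudov, K., Brekelmans, R., Severo, D., and Makhzani, A. (2023). Action matching: Learning stochastic dynamics from samples. *ICML*.

Ortiz-Jiménez, G., El Gheche, M., Simou, E., Petric Maretić, H., and Frossard, P. (2019). CDOT: Continuous domain adaptation using optimal transport. arXiv preprint.

Paty, F.-P., d'Aspremont, A., and Cuturi, M. (2020). Regularity as regularization: Smooth and strongly convex Brenier potentials in optimal transport. *AISTATS*.

Saberi, A. H., Najafi, A., Emrani, A., et al. (2024). Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061.

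Schiebinger, G., et al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. *Cell*.

Wang, H., Li, B., and Zhao, H. (2022). Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*. arXiv:2204.08200.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*.

Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*.

Yao, R., Nitanda, A., Chen, X., and Yang, Y. (2025). Learning density evolution from snapshot data. arXiv preprint.

Zhang, L., Yang, T., Yi, J., Jin, R., and Zhou, Z.-H. (2017). Improved dynamic regret for non-degenerate functions. *NeurIPS*.
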